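\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,mdframed,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\DL}{\textsc{Debuggable-Lin}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xt}{\mathbf{x}_{\text{test}}}

\title{Data Debugging is NP-hard for Every Nonlinear Loss\\ and Every Training Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
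\maketitle

\begin{abstract}
Data debugging seeks to correct a model by deleting training samples and retraining. Guo, Chen, Fu and Miao proved that deciding whether one prediction can be corrected in this way is NP-hard for linear classifiers trained by stochastic gradient descent (SGD). Their theorem for arbitrary training orders uses a non-convex loss tailored to the instance, an unbounded dimension and coordinate-wise learning rates. For a standard loss, their reductions have to dictate the order. We remove these restrictions. The following results hold for all training orders and every scalar learning rate.
(1) For \emph{every} fixed nonlinear loss that is piecewise smooth and efficiently computable, the problem is strongly NP-hard with a constant number of epochs. Linear losses are therefore the only tractable ones unless P\,=\,NP.
(2) For hinge-like and logistic losses, it is NP-hard in dimension two for every number of epochs, including one.
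(3) For the same losses, it is strongly NP-hard in dimension six with polynomially many epochs.
For hinge-like losses, a dynamic program shows that such hardness requires the dimension, the size of the numbers or the number of epochs to grow. Our three results show that each of these suffices alone.
\end{abstract}

\section{Introduction}

When a classifier makes a wrong prediction, one possible repair is to delete some of its training samples and train it again. The search for such samples is called data debugging, and it is used both to clean data and to explain predictions \cite{hara,kohliang}. Practical methods give each sample a score and delete the samples that score worst. The effect of a group need not be the sum of the effects of its members \cite{kohgroup}, so these methods may miss a repair that exists.

Guo, Chen, Fu and Miao \cite{guo} studied the complexity of this task for one test instance and a linear classifier trained by SGD. They named the decision problem \DL. Their main theorem \cite[Theorem 3.1]{guo} says that it is NP-hard for all training orders. The reduction, however, designs the learner as well as the data. The loss is a non-convex sum of six ramps whose slopes depend on the input, the coordinates have different learning rates, and the dimension grows. For hinge-like losses they prove hardness in low dimension, but only in an order chosen by the reduction. For linear losses they give a linear-time algorithm.

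In practice the loss is fixed in advance and the data are shuffled. None of these hardness results applies to such a learner, which raises the following question.

\begin{problem}\label{prob}
For which fixed loss functions is \DL{} NP-hard for all training orders, and how small can the dimension be?
\end{problem}

We show that any departure from linearity makes the problem hard, and that two dimensions suffice for the most common losses. Our contributions are listed below and compared with \cite{guo} in Table~\ref{tab}. The classes of losses are defined in Section~\ref{sec:pre}.

\begin{itemize}
\item We prove a dichotomy. For every nonlinear regular loss, \DL{} is strongly NP-hard for all training orders once the number of epochs reaches a constant that depends only on the loss. This covers the hinge, logistic, square, exponential and sigmoid losses.
\item For hinge-like and logistic losses, we prove NP-hardness for all training orders in dimension two, with any number of epochs. This one statement strengthens both Theorem 3.1 and Theorem 4.3 of \cite{guo}.
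\item In dimension six with polynomially many epochs, we prove strong NP-hardness for these losses, and NP-hardness for the squared hinge, exponential, sigmoid and ramp losses.
\item For piecewise linear losses, we give a pseudo-polynomial algorithm when the dimension and the number of epochs are fixed and every epoch uses the same order.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Complexity of \DL. All losses in the lower part are fixed and regular.}\label{tab}
\begin{tabular}{llllll}
\toprule
Loss Function & Dimension & Epochs & Order & Complexity & Reference\\
\midrule
Not fixed & Not fixed & $2$ & All & NP-hard & \cite{guo}\\
Hinge-like & $\ge2$ & $1$ & Adversarial & NP-hard & \cite{guo}\\
Hinge-like, $\beta<0$ & $1$ & $1$ & Adversarial & NP-hard & \cite{guo}\\
Hinge-like, $\beta\ge0$ & $1$ & $1$ & All & Linear time & \cite{guo}\\
Linear & Any & $1$ & All & Linear time & \cite{guo}\\
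\midrule
Nonlinear & Not fixed & Each $E\ge E_0$ & All & Strongly NP-hard & Thm.~\ref{thm:main}\\
Hinge-tailed & $\ge2$ & Each $E\ge1$ & All & NP-hard & Thm.~\ref{thm:two}\\
Hinge-tailed & $\ge6$ & In unary & All & Strongly NP-hard & Thm.~\ref{thm:six}\\
Light-tailed & $\ge6$ & In unary & All & NP-hard & Thm.~\ref{thm:six}\\
Nonlinear & $\ge4$ & In binary & All & NP-hard & Thm.~\ref{thm:four}\\
Piecewise linear & Fixed & Fixed & Repeated & Pseudo-polynomial & Thm.~\ref{thm:easy}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The closest work is \cite{guo}. We take from it the problem and the idea of encoding a Boolean choice by the presence of a sample. It also uses \textsc{Subset Sum} in low dimension.

Most algorithms for data debugging rely on scores, obtained from influence functions \cite{kohliang}, from the SGD trajectory \cite{hara} or from Shapley values \cite{shapley}. Second-order expansions have been used to estimate interactions between samples \cite{basu,heo}. We use an expansion of this kind to prove a lower bound.

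Hardness is also known for related problems in which the training trajectory plays no role. Moitra and Rohatgi \cite{moitra} give a conditional lower bound for auditing least squares under sample removal. Gupta et al.\ \cite{gupta} prove NP-completeness of targeted label flipping for linear classifiers.

Chatziafratis, Roughgarden and Wang \cite{crw} show that online gradient descent for soft-margin SVMs can simulate polynomial-space computation when it cycles through a chosen sequence. We borrow their view of a hinge update as a conditional instruction. Reordering the data can change the outcome of SGD drastically \cite{shumailov}, and our constructions have to work under every reordering and every deletion.

\section{Preliminaries and Problem Definition}\label{sec:pre}

\textbf{Linear classifiers and training data.}
A parameter $\bw\in\mathbb{R}^d$ predicts $1$ on $\mathbf{x}$ if $\bw^\top\mathbf{x}\ge0$, and $-1$ otherwise. A sample $(\mathbf{x},y)$ with $y\in\{-1,1\}$ affects training only through $\bz=y\mathbf{x}$. We identify the sample with $\bz$ and call $\bw^\top\bz$ its \emph{margin}. The training data $T$ is a multiset of samples. Vectors are columns, and $\|\cdot\|$ is the Euclidean norm.

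\textbf{Loss functions.}
A loss $\cL$ is a function of the margin, and we write $g=-\cL'$. We call $\cL$ \emph{regular} if it satisfies two conditions. First, it is continuous, and it is $C^3$ outside finitely many rational breakpoints, at which $g$ is assigned some value. Second, on each bounded interval, $g(u)$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the length of the rational $u$. For a piecewise linear loss we require the values of $g$ to be rational. All losses below are regular. A loss is
\begin{itemize}
\item \emph{linear} if it is an affine function, in which case $g$ is its constant negative slope, and \emph{nonlinear} otherwise;
\item \emph{hinge-like} if $g(u)=\alpha>0$ for $u<\beta$ and $g(u)=0$ for $u\ge\beta$;
\item \emph{hinge-tailed} if there are rationals $\alpha,\nu>0$ such that $|g(-u)-\alpha|\le u^{-\nu}$ and $|g(u)|\le u^{-\nu}$ for all large $u$;
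\item \emph{light-tailed} if it is non-increasing and non-constant, and there is $\nu>0$ such that $g(u)\le e^{-\nu u}$ for all large $u$.
\end{itemize}
Hinge-like losses, the logistic loss and the modified Huber loss are hinge-tailed. The squared hinge, exponential, sigmoid and ramp losses are light-tailed.

\textbf{Stochastic gradient descent.}
Fix a rational learning rate $\eta>0$. A \emph{visit} to $\bz$ performs the update
\[
\bw\leftarrow\bw+\eta\,g(\bw^\top\bz)\,\bz .
\]
Training starts at $\bw^{(0)}$ and lasts $E$ epochs; in the notation of \cite{guo}, the stopping threshold is $0$ and the epoch limit is $E$. A \emph{training order} consists of one permutation of $T$ for each epoch. Training on $T'\subseteq T$ follows these permutations and skips the deleted samples. We say that $T'$ \emph{succeeds} if the final parameter predicts $y_{\text{test}}$ on $\xt$, and \emph{fails} otherwise.

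\textbf{Problem definition.}
The loss and the learning rate are fixed. The number of epochs is either fixed or part of the input, as stated in each theorem.

\begin{mdframed}
\DL

\noindent\textbf{Input:} Rational training data $T$, initial parameter $\bw^{(0)}$ and test instance $(\xt,y_{\text{test}})$, together with a training order.

\noindent\textbf{Output:} ``Yes'' if some $T'\subseteq T$ succeeds; ``No'' otherwise.
\end{mdframed}

We say that the problem is \emph{NP-hard for all training orders} if a polynomial-time reduction from an NP-hard problem produces everything except the order, with three guarantees:
\begin{enumerate}
\item for a yes-instance, a single subset succeeds under every order;
\item for a no-instance, every subset fails under every order;
\item in both cases $T$ itself fails under every order, so there is an error to debug.
\end{enumerate}
Such a reduction is valid however the order is then chosen. Our reductions all use $y_{\text{test}}=1$.

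An instance has \emph{height} at most $U$ if its coordinates have a common denominator at most $U$ and numerators of absolute value at most $U$. Hardness is \emph{strong} if the reduction produces instances of polynomially bounded height.

\section{Results for Unfixed Dimensions}\label{sec:unfixed}

In this section the dimension may grow, and we classify all regular losses.

\begin{theorem}\label{thm:main}
For every nonlinear regular loss there is a constant $E_0$ such that, for every learning rate and every fixed $E\ge E_0$, \DL{} is strongly NP-hard for all training orders. For piecewise linear losses one can take $E_0=3$.
\end{theorem}

If $g$ is a constant $\alpha$, each kept sample adds $E\eta\alpha\bz$ to the parameter. It is then optimal to keep exactly the samples that move the test score in the right direction, as in \cite[Theorem 4.1]{guo}. This gives a dichotomy.

\begin{corollary}
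Assume P\,$\ne$\,NP. For a regular loss, \DL{} is solvable in polynomial time for every fixed number of epochs if and only if the loss is linear.
\end{corollary}

We describe the reduction here and analyze it in Appendix~\ref{app:A}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
There is a rational $c_0\in(0,1)$ for which the following promise problem is NP-hard. This is due to Petrank \cite[Theorem 4.4]{petrank}; see \cite[Theorem 2.2]{ostrovsky} for this form.

\begin{mdframed}
\textsc{Gap-3DM}

\noindent\textbf{Input:} Three disjoint sets of $q$ elements each, and a family of triples with one element from each set. Every element lies in at most three triples.

\noindent\textbf{Output:} ``Yes'' if there are $q$ pairwise disjoint triples (a perfect matching); ``No'' if every family of pairwise disjoint triples has size at most $(1-c_0)q$.
\end{mdframed}

\textbf{The reduction.}
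We encode a general system $A\bs=\bt$ in an unknown $\bs\in\{0,1\}^n$. Here $A\in\mathbb{Z}_{\ge0}^{r\times n}$ has columns $\ba_1,\dots,\ba_n$, and $\bt\in\mathbb{Z}_{\ge0}^r$. Put $Q=A^\top A$, and let $W\ge1$ be an integer that bounds the row sums of $Q$ and the entries of $A^\top\bt$ and $\bt$.

Each column gives one sample, called a \emph{control}, and $s_j=1$ means that control $j$ is kept. The other samples are called \emph{sensors}. They may be deleted too.

Each case below selects a nonzero value $\gamma$ of $g$. Replacing $\cL(u)$ by $\cL(-u)$ and every $\bz$ by $-\bz$ leaves all updates unchanged, so we may assume $\gamma>0$. The \emph{count} of a sample is the sum of $g(\bw^\top\bz)/\gamma$ over its visits so far. At all times,
\begin{equation}\label{eq:count}
\bw=\bw^{(0)}+\eta\gamma\sum_{\bz\in T}(\text{count of }\bz)\,\bz .
\end{equation}
The second coordinate of $\bw$ will always equal $1$, so every affine function of $\bw$ can be written as $\bw^\top\xt$.

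\textbf{Case 1: the loss is not piecewise linear.}
Then $g'\ne0$ on some interval without breakpoints. Choose a rational $b$ in its interior with $\gamma=g(b)\ne0$, and put $\kappa=g'(b)/\gamma\ne0$.

\underline{Scales.} Let $\xi$ be the reciprocal of a large integer, and let $E\ge W^2/\xi^2$. Put $p=\xi/n$. Choose an integer power $\lambda$ of two such that $\delta=\eta\gamma E\lambda^2$ satisfies $\xi\le\delta W^2\le8\xi$.

\underline{Training data.} In dimension $r+3$, take the controls $\bz_1,\dots,\bz_n$, one sensor $\bz_0$ and the initial parameter
\[
\bz_j=\lambda(p,0,\ba_j,0),\qquad \bz_0=\lambda(p,0,\zero,p),\qquad
\bw^{(0)}=\Bigl(\frac{b}{\lambda p},1,\zero,0\Bigr).
\]

\underline{Test instance.} Let $m_i$ be the count of $\bz_i$ divided by $E$. Put $\bmm=(m_1,\dots,m_n)$ and $M=m_1+\dots+m_n$. By \eqref{eq:count},
\[
\bw=\bw^{(0)}+\frac{\delta}{\lambda}\bigl(p(m_0+M),\,0,\,A\bmm,\,pm_0\bigr).
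\]
Hence $m_0$, $M$ and $A\bmm$ are affine functions of $\bw$, and so is
\begin{equation}\label{eq:Phi}
\Phi=\frac{6}{\kappa\delta}\left(\frac{2(m_0-1)}{\kappa\delta p^2}-2-M\right)+2\bt^\top A\bmm-\|\bt\|^2 .
\end{equation}
Given a rational gap $0<G\le n$, let $\xt$ be the coefficient vector of $\Phi+G/2$, rounded to rationals so that the final score changes by at most $G/4$.

The test instance reads the final value of $M$ directly, and it reads the time average of $M$ through the sensor. The part of $M$ that is linear in $\bs$ grows like the elapsed time, while the quadratic part grows like its square. Averaging multiplies these parts by $1/2$ and $1/3$ respectively. The combination \eqref{eq:Phi} therefore cancels the first part and retains the second, which gives $\Phi\approx-\|A\bs-\bt\|^2$. The order affects only the error term.

\textbf{Case 2: the loss is piecewise linear.}
Choose a breakpoint $b$ at which the two one-sided values of $g$ differ, and let $\gamma$ be one of largest absolute value. There are $\sigma\in\{-1,1\}$ and rationals $\rho>0$ and $\chi\in[-1,1)$ such that
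\[
g(b+\sigma u)=\gamma\quad(-\rho<u<0),\qquad g(b+\sigma u)=\chi\gamma\quad(0<u<\rho).
\]

\underline{Scales.} Let $E\ge\max_kt_k+2$ and $p=1/(8E)$. Let $\lambda\le1$ be the largest power of two such that $\delta=\eta\gamma\lambda^2$ satisfies $3\delta nWE<\rho/2$.

\underline{Training data.} In dimension $2r+2$, take the controls $\bz_j$, the sensors $\bz'_1,\dots,\bz'_r$ and the initial parameter
\[
\bz_j=\lambda(1,0,\ba_j,\zero),\qquad
\bz'_k=\lambda p(0,0,\sigma\mathbf{e}_k,\mathbf{e}_k),\qquad
\bw^{(0)}=\Bigl(\frac{b-\sigma\rho/2}{\lambda},1,\zero,\frac{(b_1,\dots,b_r)}{\lambda p}\Bigr).
\]
Here $\mathbf{e}_k$ is the $k$-th unit vector and $b_k=b-\sigma\delta p(Et_k+\frac12)$.

\underline{Test instance.} Let $\bN\in\mathbb{R}^n$ and $\bN'\in\mathbb{R}^r$ hold the counts of the controls and the sensors. By \eqref{eq:count}, $\bN'$ and $A\bN$ are affine functions of the last two blocks of $\bw$. Put $\chi_+=\max\{\chi,0\}$, and let $\xt$ be the coefficient vector of
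\begin{equation}\label{eq:Psi}
\Psi=\one^\top\Bigl(\frac{A\bN}{E}-\bt\Bigr)+\frac12+\frac{nW+1}{1-\chi_+}\sum_{k=1}^r(N'_k-E).
\end{equation}
Sensor $k$ is pushed across the breakpoint exactly when $(A\bs)_k>t_k$. The last term of \eqref{eq:Psi} penalizes this event, and the first term then forces $A\bs=\bt$.
\end{proof}

\section{Results for Fixed Dimensions}\label{sec:fixed}

We now fix the dimension as well as the loss. Each hardness result extends to higher dimensions by appending zero coordinates.

\subsection{The Easy Case}

\begin{theorem}\label{thm:easy}
Fix a piecewise linear loss, and suppose that all epochs use the same permutation. Then instances of height at most $U$ can be solved in time $(2|T|EU)^{O(dE)}$.
\end{theorem}

\begin{proof}
The function $\eta g$ takes finitely many rational values. Hence all parameters that can occur during training lie in an explicit grid $\Gamma$ of $(2|T|EU)^{O(d)}$ points.

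Enumerate the possible parameters $\bw^{(1)},\dots,\bw^{(E-1)}\in\Gamma$ at the ends of the first $E-1$ epochs. For each choice, scan the permutation once and maintain the set of tuples in $\Gamma^E$ reachable from $(\bw^{(0)},\dots,\bw^{(E-1)})$. Each sample is either skipped or applied to all $E$ components. Accept if some final tuple has the form $(\bw^{(1)},\dots,\bw^{(E-1)},\bw)$ with $\bw$ correct on the test instance. Such a tuple exists for some choice exactly when the $E$ passes over one subset join into a successful run.
\end{proof}

So for hinge-like losses, unless P\,=\,NP, hardness for all training orders requires a growing dimension, a growing number of epochs or a superpolynomial height. Theorem~\ref{thm:main} shows that the first is enough. We next show the same for each of the other two.

\subsection{The Hard Case}

Two of our reductions pass through a discrete process. A \emph{rule system} in $\mathbb{Z}^r$ has a starting state $\bv_0\in\mathbb{Z}^r$, finitely many \emph{rules} $(\ba,\theta)\in\mathbb{Z}^r\times\mathbb{Z}$, and a \emph{goal} $(\ba_*,\theta_*)$ of the same form. When a rule is visited in state $\bv$, it \emph{fires} if $\ba^\top\bv\le\theta$, and the state becomes $\bv+\ba$. Otherwise the state is unchanged.

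Subsets, epochs and orders are defined as for samples. A subset of rules succeeds if the final state satisfies $\ba_*^\top\bv\le\theta_*$. The system is \emph{tight} if $\ba^\top\bv\ge\theta$ for every rule and every reachable state.

\begin{lemma}\label{lem:sim}
Fix $r$. Given a rule system in $\mathbb{Z}^r$ and a number of epochs $E$, let $F$ be $E$ times the number of rules. Let the integer $Z$ bound $\|\bv_0\|$, and also $\|\ba\|$ and $|\theta|+1$ for all rules and the goal. In each case below there is an instance of \DL{} in dimension $r+1$, with one sample per rule, in which the same subsets succeed under the same orders.
\begin{enumerate}
\item[(a)] The loss is hinge-tailed. The instance has height polynomial in $FZ$, and it is computable in time polynomial in the binary length of the system and of $E$.
\item[(b)] The loss is light-tailed and the system is tight. The instance is computable in time polynomial in $FZ$.
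\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sim}.

\begin{theorem}\label{thm:two}
For every hinge-tailed loss, every learning rate and every $E\ge1$, \DL{} is NP-hard for all training orders in dimension $2$.
\end{theorem}

\begin{proof}
We start from \textsc{Gap-3DM} and use the standard encoding of sets by digits \cite{karp}. Number the elements $1,\dots,3q$, let $B=q+1$, and put
\[
a_j=B^{3q+1}+\sum_{k\in\text{triple }j}B^k,\qquad t=qB^{3q+1}+\sum_{k=1}^{3q}B^k .
\]
The numbers of a perfect matching sum to $t$. Conversely, suppose $\sum_jn_ja_j=t$ with integers $n_j\ge0$. Since $t<(q+1)B^{3q+1}$, we have $\sum_jn_j\le q$. So no carries occur in base $B$, every element is covered exactly once, and there is a perfect matching.

We build a rule system in $\mathbb{Z}$ with $v_0=0$. Its goal is $(-1,-t)$, which asks for $v\ge t$. Rule $j$ is $(a_j,\,a_j(t-a_j))$, so it adds $a_j$ to $v$ exactly when $v+a_j\le t$.

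We also add the rule $(-S,ES^2)$, where $S=\sum_ja_j$. Since $v\ge-ES$ throughout, it fires at every visit. A subset containing it ends with $v\le ES-ES<t$ and fails. In particular the full set fails.

\underline{If:} Keep the rules of a perfect matching. Their numbers sum to $t$, so in any order they all fire during the first epoch. Then $v=t$, and nothing fires again.

\underline{Only if:} A successful subset omits the extra rule. Its state is therefore always a nonnegative integer combination of the $a_j$, and never exceeds $t$. The final state must equal $t$, so a perfect matching exists.

Lemma~\ref{lem:sim}(a) turns this system into an instance of dimension $2$.
\end{proof}

\begin{theorem}\label{thm:six}
Let $E$ be part of the input, written in unary. In dimension $6$ and for every learning rate, \DL{} is strongly NP-hard for all training orders for every hinge-tailed loss. It is NP-hard for all training orders for every light-tailed loss.
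\end{theorem}

\begin{proof}[Proof sketch]
We reduce from \textsc{3-SAT} to a tight rule system in $\mathbb{Z}^5$. The state consists of a clock, a pointer and a flag. Each literal has a rule that clears the pointer when it points to that literal, and keeping this rule declares the literal true.

To check that such a rule is present, the clock waits for the pointer to be cleared. To check that it is absent, the clock requires the pointer to survive three firings of the rule that resets the flag. Three firings of one rule enclose a complete epoch in every order, so a kept rule cannot escape this check. Appendix~\ref{app:six} gives the full proof.
\end{proof}

If training may be exponentially long, a fixed dimension suffices for every nonlinear loss. The proof is in Appendix~\ref{app:four}.

\begin{theorem}\label{thm:four}
Let $E$ be part of the input, written in binary. For every nonlinear regular loss and every learning rate, \DL{} is NP-hard for all training orders in dimension $4$.
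\end{theorem}

\textbf{Remarks.}
Unless P\,=\,NP, the dimension in Theorem~\ref{thm:two} cannot be lowered, because one epoch of the ordinary hinge loss in dimension one can be debugged in linear time \cite[Theorem 4.2]{guo}. Nor can its hardness be made strong for hinge-like losses, by Theorem~\ref{thm:easy}.

\section{Discussion and Conclusion}

We have answered the first part of Problem~\ref{prob} for all regular losses, and shown that two dimensions suffice for the hinge and logistic losses. Neither convexity nor smoothness of the loss makes data debugging tractable. Shuffling does not help either. Under any distribution on training orders, it is NP-hard to distinguish instances where some deletion repairs the prediction with probability one from instances where every deletion does so with probability zero.

As in \cite{guo}, the initial parameter is part of the input. It cannot be fixed to zero for the ordinary hinge and logistic losses. The parameter would then stay in the cone generated by the kept samples, and it would suffice to try the empty set and the singletons.

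Several questions remain. We do not know whether $E_0$ can be chosen independently of the loss. We also do not know whether the square loss is hard for all orders in a fixed dimension with polynomially many epochs. Finally, the dimension six in Theorem~\ref{thm:six} may not be the smallest possible.

\appendix

\section{Detailed Proofs for Section \ref{sec:unfixed}}\label{app:A}

\textbf{Notations.}
We write $|\bs|=\sum_js_j$. The constants hidden in $O(\cdot)$ depend only on the loss and the point $b$. In particular, every estimate is uniform over subsets and training orders.

\begin{lemma}\label{lem:curved}
In Case 1 there are constants $C\ge1$ and $\xi_0>0$, depending only on the loss, such that the following holds at the end of training whenever $\xi\le\xi_0$. If the sensor is kept, then
\[
\bigl|\Phi+\|A\bs-\bt\|^2\bigr|\le Cn\xi .
\]
If the sensor is deleted, then $\Phi\le-n$.
\end{lemma}

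\begin{proof}
Put $\zeta=\delta W$ and take $\xi_0\le1/8$. The choices of $p$, $\delta$ and $E$ give
\begin{equation}\label{eq:scales}
\zeta\le8\xi\le1,\qquad \delta p^2n\le\delta\xi\le\zeta^2,\qquad \frac1E\le\frac{\xi^2}{W^2}\le\zeta^2 .
\end{equation}
Let $h(u)=g(b+u)/\gamma$, so that $h(u)=1+\kappa u+O(u^2)$ near $0$. By \eqref{eq:count}, the margin of $\bz_i$ is $b+u_i$, where
\begin{equation}\label{eq:u}
u_0=\delta p^2(2m_0+M),\qquad u_j=\delta(Q\bmm)_j+\delta p^2(m_0+M)\quad(1\le j\le n).
\end{equation}
A visit to $\bz_i$ adds $h(u_i)/E$ to $m_i$.

\underline{First-order estimates.}
While all $m_i$ lie in $[0,2]$, equations \eqref{eq:scales} and \eqref{eq:u} give
\[
0\le u_0\le6\delta p^2n\le6\zeta^2,\qquad 0\le u_j\le2\zeta+4\zeta^2 .
\]
For small $\xi_0$ this implies $h(u_i)\in[0,2]$. Each sample is visited at most $E$ times, so by induction all $m_i$ remain in $[0,2]$. Thus $h(u_j)=1+O(\zeta)$ and $h(u_0)=1+O(\zeta^2)$ throughout.

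Consider any moment of epoch $e$, and put $\tau=e/E$. Whatever the order, each kept sample has been visited $e-1$ or $e$ times. Therefore
\begin{equation}\label{eq:first}
m_j=s_j\tau+O(\zeta)\quad(1\le j\le n),\qquad m_0=\tau+O(\zeta^2)\quad\text{if the sensor is kept}.
\end{equation}

\underline{The controls.}
The row sums of $\delta Q$ are at most $\zeta$. Substituting \eqref{eq:first} into \eqref{eq:u} gives $u_j=\delta\tau(Q\bs)_j+O(\zeta^2)$, and hence
\[
h(u_j)=1+\kappa\delta\tau(Q\bs)_j+O(\zeta^2).
\]
We sum this over the visits made so far. Since $\sum_{e'\le e}e'/E^2=\tau^2/2+O(1/E)$, at every moment of epoch $e$ we have
\[
m_j=s_j\Bigl(\tau+\frac{\kappa\delta\tau^2}{2}(Q\bs)_j\Bigr)+O(\zeta^2).
\]
Summing over $j$ and using $\bs^\top Q\bs=\|A\bs\|^2$, we obtain
\begin{equation}\label{eq:M}
M=\tau|\bs|+\frac{\kappa\delta\tau^2}{2}\|A\bs\|^2+O(n\zeta^2).
\end{equation}

\underline{The sensor is kept.}
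By \eqref{eq:scales}, $u_0^2\le36(\delta p^2n)^2\le36\,\delta p^2n\zeta^2$. So at the visit to the sensor in epoch $e$, equations \eqref{eq:u}--\eqref{eq:M} give
\[
h(u_0)=1+\kappa\delta p^2\Bigl(2\tau+\tau|\bs|+\frac{\kappa\delta\tau^2}{2}\|A\bs\|^2+O(n\zeta^2)\Bigr).
\]
The final $m_0$ is the average of this expression over $e=1,\dots,E$. The averages of $\tau$ and $\tau^2$ are $\frac12+O(1/E)$ and $\frac13+O(1/E)$. Also $|\bs|\le n$ and $\delta\|A\bs\|^2\le n\zeta\le n$. Hence
\[
\frac{m_0-1}{\kappa\delta p^2}=1+\frac{|\bs|}{2}+\frac{\kappa\delta}{6}\|A\bs\|^2+O(n\zeta^2).
\]
Together with \eqref{eq:M} at $\tau=1$, this yields
\[
\frac{2(m_0-1)}{\kappa\delta p^2}-2-M=-\frac{\kappa\delta}{6}\|A\bs\|^2+O(n\zeta^2).
\]
By \eqref{eq:first}, $\bt^\top A\bmm=\bt^\top A\bs+O(nW\zeta)$. Since $\zeta^2/\delta=W\zeta=\delta W^2\le8\xi$, substitution into \eqref{eq:Phi} gives
\[
\Phi=-\|A\bs\|^2+2\bt^\top A\bs-\|\bt\|^2+O(n\xi),
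\]
which is the first claim.

\underline{The sensor is deleted.}
Now $m_0=0$. We use $0\le m_j\le2$, $\delta\le1$, $W\le1/\delta$ and $1/p^2\ge n/\xi^2$ to get
\[
\Phi\le-\frac{12}{\kappa^2\delta^2p^2}+\frac{24n}{|\kappa|\delta}+4nW
\le\frac n\delta\Bigl(-\frac{12}{\kappa^2\xi^2}+\frac{24}{|\kappa|}+4\Bigr).
\]
This is at most $-n$ when $\xi_0$ is small.
\end{proof}

\begin{corollary}\label{cor:curved}
In Case 1, suppose $\xi\le\xi_0$ and $8Cn\xi\le G\le n$. Under every order, a subset succeeds if it contains the sensor and $A\bs=\bt$. It fails if $\|A\bs-\bt\|^2\ge G$. The instance has height polynomial in $n,r,W,E,1/\xi$, and it is computable in time polynomial in the binary length of $(A,\bt,W,E,\xi,G)$.
\end{corollary}

\begin{proof}
The score is within $G/4$ of $\Phi+G/2$. If the sensor is kept, Lemma~\ref{lem:curved} shows that the score is at least $G/8$ in the first situation and at most $-G/8$ in the second. Without the sensor it is at most $-n+3G/4<0$.

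All $m_i$ lie in $[0,2]$, so $\|\bw\|_1$ is bounded by a polynomial in $n,r,W,E,1/\xi$. The same holds for $1/G$ and for the coefficients of $\Phi+G/2$. It therefore suffices to round these coefficients to multiples of $1/U$, for an integer $U$ bounded by such a polynomial. The samples and $\bw^{(0)}$ are already rationals of polynomial height.

The coefficients are explicit rational expressions in the data and in the nonzero constants $\gamma$ and $\kappa$. By regularity, $\gamma$ can be computed to $k$ bits in time polynomial in $k$. So can $\kappa$, by a difference quotient, because $g$ is $C^2$ near $b$. These approximations suffice to choose $\lambda$ and to carry out the rounding.
\end{proof}

\begin{lemma}\label{lem:kink}
In Case 2, under every order, a subset succeeds if and only if it contains all sensors and $A\bs=\bt$.
\end{lemma}

\begin{proof}
We show by induction over the visits that a visit to control $j$ adds $1$ to $N_j$, and that a visit to sensor $k$ adds $1$ to $N'_k$ if $(A\bN)_k\le Et_k$ and adds $\chi$ otherwise. Suppose this has held so far. Then $\bN$ is a nonnegative integer vector, and all counts have absolute value at most $E$. Note that $\|\ba_j\|_1\le Q_{jj}\le W$.

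The margin of control $j$ is
\[
b-\frac{\sigma\rho}{2}+\delta\bigl(\one^\top\bN+(Q\bN)_j+\sigma p\,\ba_j^\top\bN'\bigr).
\]
The last term has absolute value at most $\delta E(n+2W)\le3\delta nWE<\rho/2$. So $g$ equals $\gamma$ at this margin.

The margin of sensor $k$ is $b+\sigma u$, where
\[
u=\delta p\Bigl((A\bN)_k-Et_k-\frac12+2\sigma pN'_k\Bigr).
\]
Here $|2pN'_k|\le\frac14$ and $|u|\le\delta(nWE+WE+1)<\rho$. Since $(A\bN)_k$ is an integer, $u<0$ if $(A\bN)_k\le Et_k$, and $u>0$ otherwise. This completes the induction.

At the end of training we have $\bN=E\bs$ and $N'_k\le E$ for all $k$. If sensor $k$ is deleted, then $N'_k=0$. If it is kept and $(A\bs)_k\ge t_k+1$, then throughout the last epoch
\[
(A\bN)_k\ge(E-1)(t_k+1)\ge Et_k+1,
\]
so $N'_k\le E-1+\chi$. In both situations $N'_k-E\le-(1-\chi_+)$, and \eqref{eq:Psi} gives $\Psi\le nW+\frac12-(nW+1)<0$.

In the remaining situation all sensors are kept and $A\bs\le\bt$. Then $A\bN\le E\bt$ throughout, so every $N'_k$ ends at $E$. Hence $\Psi=\one^\top(A\bs-\bt)+\frac12$, which is nonnegative exactly when $A\bs=\bt$.
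\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an instance of \textsc{Gap-3DM} with at least one triple. Let $A$ be its element--triple incidence matrix with every column listed twice, and let $\bt=\one$. Then $r=3q$ and $n\le6q$, and we can take $W=18$. Put $G=c_0n/6$, so that $G\le c_0q$.

In Case 1, fix $\xi\le\min\{\xi_0,c_0/(48C)\}$ and set $E_0=18^2/\xi^2$. Corollary~\ref{cor:curved} then applies. In Case 2, set $E_0=3$, so that Lemma~\ref{lem:kink} applies; here $1/\lambda=O(\sqrt n)$ for fixed $\eta$ and $E$, and the construction is rational. In both cases, for fixed $E\ge E_0$, the instance has polynomial height and is computable in polynomial time.

\underline{If:} Suppose there is a perfect matching. Keep all sensors and one control for each of its triples. Then $A\bs=\bt$, and the subset succeeds under every order. The full set covers every element at least twice, so $\|A\one-\bt\|^2\ge3q\ge G$, and it fails under every order.

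\underline{Only if:} Take a no-instance and any $\bs$, and write $o_k=(A\bs)_k$. For each element $k$ with $o_k\ge2$, mark $o_k-1$ of the selected columns that contain it. The unmarked selected columns are pairwise disjoint triples. Their number is at least
\[
\frac13\sum_ko_k-\sum_k\max\{o_k-1,0\}\ \ge\ q-\sum_k|o_k-1|\ \ge\ q-\|A\bs-\bt\|^2 .
\]
This number is at most $(1-c_0)q$, so $\|A\bs-\bt\|^2\ge c_0q\ge G$. Every subset therefore fails under every order.
\end{proof}

\section{Detailed Proofs for Section \ref{sec:fixed}}

\subsection{Proof of Lemma \ref{lem:sim}}\label{app:sim}

\begin{proof}
Each part will specify positive integers $\lambda$ and $R$, a rational $\gamma>0$, and for every rule a rational $\theta'$ with $|\theta'|\le Z$. Put $\mu=\eta\gamma\lambda$ and define
\[
\bz=\lambda\Bigl(\ba,-\frac{\theta'}{R}\Bigr),\qquad
\bw^{(0)}=\mu(\bv_0,R),\qquad
\xt=\Bigl(-\ba_*,\frac{\theta_*+1/2}{R}\Bigr).
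\]
Run SGD and the rule system on the same subset in the same order. When the system is in state $\bv$, write $\bw=\mu(\bv+\Delta,R+\omega)$, and let $D=\max\{\|\Delta\|,|\omega|/R\}$. Initially $D=0$. For every rule,
\begin{equation}\label{eq:margin}
\Bigl|\frac{\bw^\top\bz}{\lambda\mu}-(\ba^\top\bv-\theta')\Bigr|
=\Bigl|\ba^\top\Delta-\frac{\theta'\omega}{R}\Bigr|\le2ZD .
\end{equation}
Likewise, $\bw^\top\xt/\mu$ is within $2ZD$ of $\theta_*+\frac12-\ba_*^\top\bv$. The latter number has absolute value at least $\frac12$, and it is positive exactly when the goal holds. So it suffices to prove that $2ZD\le\frac14$ throughout.

A visit adds $(g(\bw^\top\bz)/\gamma)\,(\ba,-\theta'/R)$ to $\bw/\mu$. Define the \emph{defect} of the visit to be $|g(\bw^\top\bz)/\gamma-1|$ if the rule fires, and $|g(\bw^\top\bz)/\gamma|$ otherwise. A visit with defect at most $\epsilon\le1$ increases $D$ by at most
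\begin{equation}\label{eq:growth}
\max\{Z\epsilon,\ 2Z/R^2\}.
\end{equation}
There are at most $F$ visits.

\underline{Part (a).}
Take $\gamma=\alpha$, $\theta'=\theta+\frac12$, $R=4FZ$ and $\epsilon=1/(8FZ^2)$. Choose $\lambda$ so that $|g(-u)/\alpha-1|\le\epsilon$ and $|g(u)/\alpha|\le\epsilon$ for all $u\ge\lambda\mu/4$. Since the loss is hinge-tailed, a fixed polynomial in $FZ$ will do. The claims about height and running time follow.

We show that $D\le i/(8FZ)$ after $i$ visits. Assume this for some $i<F$, so that $2ZD\le\frac14$. By \eqref{eq:margin}, the next margin is at most $-\lambda\mu/4$ if the rule fires, and at least $\lambda\mu/4$ otherwise. The defect is thus at most $\epsilon$, and by \eqref{eq:growth} $D$ grows by at most $1/(8FZ)$. Hence $2ZD\le\frac14$ throughout.

\underline{Part (b).}
The loss is regular, non-increasing and non-constant. So there are rationals $b$ and $0<\rho\le\frac14$ such that $g(b)>0$ and $g$ is Lipschitz on $[b-\rho,b+\rho]$. For a large integer $\lambda$, take $R=2^\lambda$, a rational $\gamma$ with $|g(b)/\gamma-1|\le2^{-\lambda}$, and $\theta'=\theta-b/(\lambda\mu)$. Here $\lambda\mu=\Theta(\lambda^2)$, with constants depending on the loss and $\eta$.

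Suppose $2\lambda\mu ZD\le\rho$. If the visited rule fires, then tightness gives $\ba^\top\bv=\theta$, and by \eqref{eq:margin} the margin is within $2\lambda\mu ZD$ of $b$. If it does not fire, the margin is at least $b+\lambda\mu-\rho$. At such a margin $0\le g/\gamma\le2^{-\lambda}$, once $\lambda$ exceeds a constant. So there is a constant $C_1$, which we also take to satisfy $2\lambda\mu\le C_1\lambda^2$, such that in both situations the defect is at most
\[
2^{-\lambda}+C_1\lambda^2ZD .
\]
Put $K=(C_1+2)\lambda^2Z^2$, and choose $\lambda$ so that $K^{F+1}2^{-\lambda}\le\rho$. A sufficiently large constant multiple of $(FZ)^2$ will do, so the instance is computable in time polynomial in $FZ$.

We show that $D\le K^i2^{-\lambda}$ after $i$ visits. Assume this for some $i<F$. Then $2\lambda\mu ZD\le KD\le\rho$, so the bound on the defect applies, and it is at most $K^{i+1}2^{-\lambda}\le1$. By \eqref{eq:growth}, the next value of $D$ is at most
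\[
D+Z\bigl(2^{-\lambda}+C_1\lambda^2ZD\bigr)\le(1+Z+C_1\lambda^2Z^2)K^i2^{-\lambda}\le K^{i+1}2^{-\lambda}.
\]
Hence $2ZD\le K^{F+1}2^{-\lambda}\le\frac14$ throughout.
\end{proof}

\subsection{Proof of Theorem \ref{thm:six}}\label{app:six}

We need integer points that can be singled out by linear functions. For the clock, the function that singles out a position must also be the step to the next position. Points placed alternately on a parabola and its negative have this property.

\begin{lemma}\label{lem:geom}
Let $J\ge1$ and $P=(J+1)^2$. For $0\le k\le J+1$, put $\bu_k=(2Pk,\,2P^2-k^2)$ and $\bc_k=(-1)^k\bu_k$. Then, for indices in this range,
\begin{enumerate}
\item[(i)] $\bu_k^\top\bu_l>0$ for all $k,l$;
\item[(ii)] $\bu_k^\top(\bu_k-\bu_l)>0$ for $l\ne k$;
\item[(iii)] $(\bc_{k+1}-\bc_k)^\top(\bc_l-\bc_k)>0$ for $k\le J$ and $l\ne k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first coordinates are nonnegative and the second are positive, which gives (i). Direct expansion gives
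\[
\bu_k^\top\bu_l=4P^4-2P^2(k-l)^2+k^2l^2,\qquad 0\le k^2l^2\le P^2 .
\]
So the expression in (ii) is at least $2P^2-P^2>0$. The expression in (iii) equals
\[
(\bu_k+\bu_{k+1})^\top\bigl(\bu_k-(-1)^{i}\bu_l\bigr),\qquad i=k-l .
\]
If $i$ is odd, this is positive by (i). If $i$ is even and nonzero, then $i(i+1)\ge2$, and the expression is at least
\[
2P^2\bigl(i^2+(i+1)^2-1\bigr)-2P^2=4P^2i(i+1)-2P^2>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
We reduce from \textsc{3-SAT} \cite{karp}. Let the formula have $n$ variables and $m$ clauses. Number its literals $1,\dots,2n$, and apply Lemma~\ref{lem:geom} with $J=6n+m+1$. Set $E=2J$.

\underline{States.} Let
\[
V=\{\bc_0,\dots,\bc_J\}\times\{\zero,\bu_1,\dots,\bu_{2n}\}\times\{0,1\}\subset\mathbb{Z}^5 .
\]
The three blocks are the \emph{clock}, the \emph{pointer} and the \emph{flag}. The starting state is $(\bc_0,\zero,0)$.

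\underline{Rules.} We specify each rule by its vector $\ba$ and put $\theta=\min_{\bv\in V}\ba^\top\bv$. On $V$, the rule fires exactly when every block minimizes its own part of $\ba^\top\bv$. For $0\le k<J$ and a literal $\ell$, Lemma~\ref{lem:geom} gives the following conditions.

\begin{center}
\begin{tabular}{lll}
\toprule
Rule & Vector & Fires exactly when\\
\midrule
\texttt{lit}$(\ell)$ & $(\zero,\,-\bu_\ell,\,0)$ & the pointer is $\bu_\ell$\\
\texttt{reset} & $(\zero,\,\zero,\,-1)$ & the flag is $1$\\
\texttt{load}$(k,\ell)$ & $(\bc_{k+1}-\bc_k,\,\bu_\ell,\,0)$ & the clock is $\bc_k$ and the pointer is $\zero$\\
\texttt{unload}$(k,\ell)$ & $(\bc_{k+1}-\bc_k,\,-\bu_\ell,\,0)$ & the clock is $\bc_k$ and the pointer is $\bu_\ell$\\
\texttt{set}$(k)$ & $(\bc_{k+1}-\bc_k,\,\zero,\,1)$ & the clock is $\bc_k$ and the flag is $0$\\
\bottomrule
\end{tabular}
\end{center}

Every firing keeps the state in $V$, so any system made of these rules is tight. The clock moves only by advancing one position. Our system contains:
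\begin{itemize}
\item \texttt{reset}, and \texttt{lit}$(\ell)$ for every literal $\ell$;
\item for variable $i$, with $k=6(i-1)$, the rules \texttt{load}$(k,\ell)$ and \texttt{unload}$(k+5,\ell)$ for both of its literals $\ell$, and the four rules \texttt{set}$(k+1),\dots,$\texttt{set}$(k+4)$;
\item for clause $j$, the rule \texttt{load}$(6n+j-1,\ell)$ for each of its literals $\ell$;
\item the final rule \texttt{load}$(J-1,1)$.
\end{itemize}

\underline{Goal.} Put $\ba_*=(\bc_{J+1}-\bc_J,\zero,0)$ and $\theta_*=\min_{\bv\in V}\ba_*^\top\bv$. A subset succeeds exactly when the clock reaches $\bc_J$.

\underline{If:} Fix a satisfying assignment. Keep \texttt{reset}, all \texttt{set} rules, the final rule, and \texttt{lit}$(\ell)$ for the true literals $\ell$. For each variable, keep the \texttt{load} and \texttt{unload} rules of its false literal. For each clause, keep the \texttt{load} rule of one true literal.

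At each position $\bc_k$ with $k<J$, exactly one kept rule can advance the clock. If it is an \texttt{unload} rule, its condition holds, because no kept \texttt{lit} rule clears a false literal. If it is a \texttt{set} rule, it can be blocked only by the flag, which \texttt{reset} clears. If it is a \texttt{load} rule, the pointer is either $\zero$ or a true literal, which a kept \texttt{lit} rule clears.

Once the condition of the advancing rule holds, it continues to hold until that rule fires. So in any order, the clock advances at least once in every two consecutive epochs until it reaches $\bc_J$. As $E=2J$, the subset succeeds.

\underline{Only if:} Suppose a subset succeeds under some order. Consider variable $i$ and put $k=6(i-1)$. Some rule \texttt{load}$(k,\ell)$ fires, and later some rule \texttt{unload}$(k+5,\ell')$ fires. No \texttt{load} rule can fire in between, so a cleared pointer could not be restored. Hence $\ell'=\ell$, and the pointer equals $\bu_\ell$ during this whole period.

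Four \texttt{set} rules fire in the period, so \texttt{reset} fires at least three times in it. These firings belong to three different epochs, and the middle epoch lies entirely inside the period. If \texttt{lit}$(\ell)$ had been kept, it would have been visited in that epoch and would have cleared the pointer. Thus, for each variable, at most one of its two \texttt{lit} rules is kept. In particular, the full set always fails.

Choose an assignment that makes $\ell$ true whenever \texttt{lit}$(\ell)$ is kept. For clause $j$, a rule \texttt{load}$(6n+j-1,\ell)$ fires for some literal $\ell$ of the clause. The next advance of the clock is also made by a \texttt{load} rule, which needs the pointer to be $\zero$. Only \texttt{lit}$(\ell)$ can clear it in between. So this rule is kept, $\ell$ is true, and the assignment satisfies every clause.

The number of rules, the number of epochs and all integers in the system are polynomially bounded in $n+m$. Parts (a) and (b) of Lemma~\ref{lem:sim} now give the two assertions in dimension $6$.
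\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}\label{app:four}

\begin{proof}
\textsc{Subset Sum} asks whether some subfamily of given positive integers $a_1,\dots,a_n$ sums to a given positive integer $t$. It is NP-hard \cite{karp}, and we may assume $\sum_ja_j\ne t$.

Apply the reduction of Section~\ref{sec:unfixed} with $r=1$, $A=(a_1,\dots,a_n)$, $\bt=(t)$ and $W=(t+\sum_ja_j)^2$. The dimension is $r+3=2r+2=4$ in both cases. In Case 1, take $G=1$, $1/\xi=\lceil\max\{1/\xi_0,8Cn\}\rceil$ and $E=W^2/\xi^2$, where we may assume that $C$ and $\xi_0$ are rational. In Case 2, take $E=t+2$. All these numbers have polynomially many bits.

If $A\bs\ne\bt$, then $\|A\bs-\bt\|^2\ge1$. By Corollary~\ref{cor:curved} and Lemma~\ref{lem:kink}, every such subset, including the full set, fails under every order. If $A\bs=\bt$, the selected controls together with the sensor succeed under every order.
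\end{proof}

\end{document}
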